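# Detecting Dynamic Conditional Quantile Effects Below the Root-n Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Shi, Lu, Li and Zhu (2023) make conditional quantile treatment effects additive over time by assuming that all intervals of a day share one rank variable. We ask how much statistical information this assumption carries. Under a mild condition on the design, all the quantile coefficients can be estimated as well as if each day's latent coefficients had been observed. This gives the efficiency bounds for the direct and total effects. With $n$ days, the detection boundary for a weak direct effect is $(q_0/2)\log n/n$, where $q_0$ is explicit and the constant $1/2$ is sharp. A test with finite-sample validity attains the order $\log n/n$ per interval for every horizon up to a power of $n$. If ranks cross a given level between adjacent intervals with probability $\eta$, the same test stays valid for the summed effect and its rate acquires the term $(\eta\log n/n)^{1/2}$. Strict alternation of the two policies can lose the entire gain, and we characterize the designs that satisfy our condition.

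## 1 Introduction

A ridesharing platform typically compares two policies by switching between them over the $m$ intervals of a day, for $n$ days. Outcomes are heavy-tailed, which makes quantiles attractive. Effects are very small, which makes precision essential. Li et al. (2023) treat this problem with varying coefficient decision process (VCDP) models. In these models one uniform rank $U_i$ drives all the outcomes of day $i$, so the conditional quantile of the daily total is the sum of the conditional quantiles of its parts.

The shared rank enters their analysis only through this identity. Their estimator fits a separate quantile regression in each interval and smooths the fits over time. Their theory is on the root-$n$ scale, and their power guarantee asks for an effect per interval of larger order than $n^{-1/2}\log(nm)$.

In this paper we ask how weak an effect can be detected if the shared rank is also used for inference. A day that is below its conditional $\tau$-quantile in one interval is below it in all of them. At the true coefficients, therefore, no day has residuals of both signs. An error of size $\delta$ in a treatment coefficient should create about $n\delta$ such days, which suggests a rate near $1/n$.

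There are two obstacles. First, the residual signs agree at the true coefficients of *every* quantile level. Agreement can locate the curve of coefficients, but it cannot locate the level $\tau$ on that curve. This is the source of the factor $\frac12\log n$. Second, some designs allow false coefficients to produce perfect agreement. The alternating design used by Li et al. (2023) can be one of them.

### 1.1 Related work

The closest efficiency theory is that of Jun and Pinkse (2009) for seemingly unrelated quantile regressions. Optimal instruments there involve the inverse covariance matrix of the residual signs. Under a shared rank that matrix has rank one. Chen et al. (2017) gain efficiency in a single equation by pooling quantile levels. In short panels, Ishihara (2023) and Khan and Tamer (2026) exploit stationarity across periods, and Ishihara already uses differences of sign indicators between periods as moments. All of these results are on the root-$n$ scale.

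Our procedures borrow several ideas. Finite-sample inference by inverting sign statistics is developed by Chernozhukov, Hansen and Jansson (2009). The symmetry of discordant pairs goes back to McNemar (1947). Learning two classifiers from their agreement is the principle of co-training (Blum and Mitchell, 1998), and our design condition resembles the expansion condition of Balcan, Blum and Yang (2004). Rates near $1/n$ are familiar when the support depends on the parameter (Chernozhukov and Hong, 2004). Our main lower bound uses the second moment method (Ingster and Suslina, 2003). Liu and Zhong (2026) give randomization tests for other null hypotheses in switchback experiments.

To our knowledge, neither the efficiency bound nor the detection boundary under a shared rank has been determined before.

### 1.2 Contributions

First, we construct an estimator with no tuning parameter that is within $O(\log(nm)/n)$ of the coefficients of the day whose rank is the sample $\tau$-quantile. It attains the efficiency bound. For the direct effect this bound is $\tau(1-\tau)$ times the squared derivative of the effect in $\tau$, so it vanishes for a homogeneous effect.

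Second, we find the detection boundary for weak direct effects. We obtain its order for all horizons up to a power of $n$, and its exact constant for each fixed $m\ge2$.

Third, we determine the limits of the gain. It decays gradually as the ranks decouple. It can disappear under strict alternation when the state coefficients do not depend on the rank.

### 1.3 Organization of the paper

Section 2 describes the problem and Section 3 gives the procedures. Section 4 allows ranks to vary over time, and Section 5 adds the indirect effect. Section 6 states the main theorems and Section 7 discusses them. The regularity assumptions and all proofs are in the appendices.

## 2 Problem Description

On day $i$ and interval $t$ we observe a state $S_{i,t}\in\mathbb R^d$, an action $A_{i,t}\in\{0,1\}$ and an outcome $Y_{i,t}$. Let $m\ge2$, $p=d+2$, $Z_{i,t}=(1,S_{i,t}^\top,A_{i,t})^\top$ and $Z_i=(Z_{i,1},\dots,Z_{i,m})$. The *VCDP model* is

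$$
Y_{i,t}=Z_{i,t}^\top\theta_t(U_i),\qquad
S_{i,t+1}=\phi_0(t)+\Phi(t)S_{i,t}+A_{i,t}\Gamma(t)+E_i(t+1),\tag{1}
$$

where $\theta_t(u)=(\beta_0(t,u),\beta(t,u)^\top,\gamma(t,u))^\top$ and $U_i$ is uniform on $(0,1)$. Days are independent and identically distributed. Within a day, the rank, the treatment path, the initial state and the centered innovations are mutually independent.

We fix compact sets $\mathcal S_t$ that contain the state at time $t$ under every treatment path, and put $\mathcal Z_t=\{1\}\times\mathcal S_t\times\{0,1\}$. The model requires $\theta_t$ to be continuous and $z^\top\theta_t(u)$ to be strictly increasing in $u$ for all $z\in\mathcal Z_t$. We write $\theta=(\theta_1,\dots,\theta_m)$, use a dot for derivatives in $u$, and drop the index $i$ for a generic day.

Li et al. (2023) show that the conditional quantile direct effect (CQDE) at level $\tau$ is $\Delta(\tau)$, where

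$$\Delta(u)=\sum_{t=1}^m\gamma(t,u).$$

We address three questions.

(Q1) How precisely can the direct and total effects be estimated in model (1)?

(Q2) What is the smallest direct effect that a valid test can detect?

(Q3) How do the answers depend on the design, and on the rank being exactly shared?

## 3 Testing CQDE in temporal dependent experiments

### 3.1 Test hypotheses and sign agreement

Fix $\tau,\alpha\in(0,1)$ and consider

$$H_0:\Delta(\tau)\le0\quad\text{versus}\quad H_1:\Delta(\tau)>0.$$

A test is *valid* if its rejection probability is at most $\alpha$ in every VCDP model that satisfies $H_0$.

For a candidate $b=(b_1,\dots,b_m)\in\mathbb R^{mp}$, let $\Delta[b]$ be the sum of the last coordinates of the $b_t$. Define

$$
I_{i,t}(b)=1\{Y_{i,t}\le Z_{i,t}^\top b_t\},\qquad N_t(b)=\sum_iI_{i,t}(b),
$$

$$
\xi_{i,t}(b)=I_{i,t}(b)-I_{i,t+1}(b),\qquad W_{i,t}=Z_{i,t}Z_{i,t+1}^\top .
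$$

Call $b$ *concordant* if all the $\xi_{i,t}(b)$ vanish. In that case we say that day $i$ is *below* $b$ if $I_{i,1}(b)=1$, and write $N(b)$ for the number of such days. In model (1), $\theta(u)$ is concordant and the days below it are those with $U_i\le u$.

Let $\mathcal C(\lambda)$ be the set of $b$ satisfying

$$
\Big\|\sum_iZ_{i,t}\{I_{i,t}(b)-\tau\}\Big\|^2\le\lambda\sum_i\|Z_{i,t}\|^2\qquad(t\le m),\tag{2}
$$

$$
\Big\|\sum_iW_{i,t}\,\xi_{i,t}(b)\Big\|^2\le\lambda\sum_i\|W_{i,t}\|^2\,|\xi_{i,t}(b)|\qquad(t<m).\tag{3}
$$

Matrix norms are Frobenius norms. Condition (2) restricts the usual quantile regression score. Condition (3) restricts a weighted McNemar statistic, and it holds automatically for concordant $b$. Put $\lambda_\alpha=2\log(4m/\alpha)$.

**Proposition 1.** *For every $n$, $m$ and design, $\mathbb P\{\theta(\tau)\in\mathcal C(\lambda_\alpha)\}\ge1-\alpha$.*

### 3.2 Estimation and inference procedures

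- **Test.** The test $\varphi$ rejects $H_0$ if no $b\in\mathcal C(\lambda_\alpha)$ has $\Delta[b]\le0$. It is valid by Proposition 1.
- **Estimator.** Among the concordant $b$ with $N(b)=\lceil n\tau\rceil$, let $\widehat\theta$ be one that lies in $\mathcal C(\lambda)$ for the smallest $\lambda$. It exists because $\theta(U_{(\lceil n\tau\rceil)})$ is a candidate and there are finitely many sign patterns. Here $U_{(j)}$ is the $j$th smallest rank.
- **Interval.** Take the smallest interval containing $\Delta[b]$ for all concordant $b\in\mathcal C(\lambda_{1/n})$ whose count $N(b)$ lies between the $\alpha/2$ and $1-\alpha/2$ quantiles of $\mathrm{Bin}(n,\tau)$. Since $N(\theta(\tau))$ has this binomial law, the coverage is at least $1-\alpha-1/n$.

For fixed $d$ all three can be computed in polynomial time. Each interval has $O(n^p)$ sign patterns, each cut out by linear inequalities in $b_t$. The constraints link only the patterns of adjacent intervals, so dynamic programming applies.

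### 3.3 A refined test

To reach the sharp constant we also use monotonicity in the rank. Put $k=\lceil(\log n)^{1/3}\rceil$ and $\nu=\lceil k\log(4k^2/\alpha)\rceil$, so that $k\nu=o(\log n)$. Enumerate the open balls of $\mathbb R^{mp}$ with rational center and radius as $B_1,B_2,\dots$. Call a set of days *spread* if it has a member with $Z_i\in B_j$ for every $j\le k$ such that $B_j$ contains at least $n/k$ of $Z_1,\dots,Z_n$.

The test $\varphi^*$ rejects unless there are concordant $b^{-k},\dots,b^k$ with the following properties.

1. $b^0\in\mathcal C(\lambda_{\alpha/4})$ and $\Delta[b^0]\le0$.
2. $z^\top b_t^{l-1}\le z^\top b_t^{l}$ for all $t$, all $z\in\mathcal Z_t$ and all $-k<l\le k$.
3. For each such $l$, the days below $b^l$ but not below $b^{l-1}$ form a spread set of size $\nu$. We call this set the $l$th *layer*.

## 4 Extension to time-varying ranks

In the *relaxed model*, $U_i$ in (1) is replaced by ranks $U_{i,t}$. Each is uniform given $Z_i$, and their joint law is otherwise arbitrary. The target $\Delta(\tau)$ is then the sum of the per-interval direct effects. It need not be an effect on a quantile of the daily total.

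With $\mathcal I$ the neighborhood of $\tau$ fixed in Appendix A, we measure the departure from a shared rank by

$$
\eta=\max_{t<m}\ \sup_{u\in\mathcal I}\ \mathbb P\big(1\{U_{i,t}\le u\}\ne1\{U_{i,t+1}\le u\}\big).
$$

Only adjacent intervals are compared, so $\eta$ can be small even if the rank drifts far during a day. We prove Proposition 1 in the relaxed model. Thus $\varphi$ keeps its level there and requires no knowledge of $\eta$.

## 5 Direct and indirect effects

Set $D_1=0$ and $D_{t+1}=\Phi(t)D_t+\Gamma(t)$. By Proposition 2 of Li et al. (2023), the total effect in model (1) is

$$
\mathrm{CQTE}_\tau=\Delta(\tau)+\sum_{t=1}^m\beta(t,\tau)^\top D_t .
$$

The sum is the indirect effect. Let $\widehat D_t$ be root-$n$ consistent estimators computed from $Z_1,\dots,Z_n$, for example by least squares, such that

$$
\sum_t\beta(t,\tau)^\top(\widehat D_t-D_t)=\frac1n\sum_i\chi(Z_i)+o_P(n^{-1/2})\tag{4}
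$$

for a centered, square integrable $\chi$. We estimate $\mathrm{CQTE}_\tau$ by substituting $\widehat\theta$ and $\widehat D_t$.

## 6 Asymptotic Properties

Assumption 1 of Appendix A asks for bounded states and smoothness near $\tau$. Assumption 2 says that, to first order, moving along the curve $\theta$ is the only way to preserve agreement. Its meaning for the design is as follows.

**Proposition 2.** *Suppose Assumption 1 holds, $0<\mathbb P(A_t=1)<1$ for all $t$, and the initial state and innovations have densities. Then Assumption 2 holds for some $K$ if and only if, for every $t<m$, either $(A_t,A_{t+1})$ takes at least three values or $(\dot\beta(t,\tau),\dot\beta(t+1,\tau))\neq0$.*

Independent coin flips therefore always qualify. So does alternation mixed with some all-control days. Pure alternation qualifies only when the state coefficients vary with the rank.

Write

$$L=\log(nm),\qquad \rho_n=\sqrt{\eta L/n}+L/n .$$

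Constants $C$ depend only on $K,\varepsilon,d,\tau,\alpha$ and the constant $c_0$ below. They do not depend on $n$, $m$ or $\eta$.

**Theorem 1.** *Consider the relaxed model under Assumptions 1 and 2. For every $c_0>0$ there is $C$ such that, if $n\ge CL$, the following holds with probability at least $1-1/n$. For all $b\in\mathcal C(c_0L)$ and all $t$,*

$$
\|b_t-\theta_t(\widehat U_t)\|\le C\rho_n,\qquad|\widehat U_t-\tau|\le C\sqrt{L/n},
$$

*where $\widehat U_t$ is the $N_t(b)$th smallest of $U_{1,t},\dots,U_{n,t}$.*

In each interval, the confidence set is thus a thin tube around the curve $\theta_t$. The next result answers (Q1).

**Theorem 2.** *Consider the VCDP model under Assumptions 1 and 2.*

*(i) If $n\ge CL$, then with probability at least $1-1/n$,*

$$\max_t\|\widehat\theta_t-\theta_t(U_{(\lceil n\tau\rceil)})\|\le CL/n .$$

*If $L=o(\sqrt n)$, the interval of Section 3.2 has length at most*

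$$2z_{\alpha/2}\,|\dot\Delta(\tau)|\sqrt{\tau(1-\tau)/n}+o_P(m/\sqrt n),$$

*where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile.*

*(ii) In a fixed model, $\sqrt n\{\widehat\theta-\theta(\tau)\}$ converges in law to $N\{0,\tau(1-\tau)\dot\theta(\tau)\dot\theta(\tau)^\top\}$. No regular estimator has a smaller asymptotic covariance. In particular, the efficiency bound for the direct effect is $\tau(1-\tau)\dot\Delta(\tau)^2$.*

*(iii) In a fixed model satisfying (4), the estimator of $\mathrm{CQTE}_\tau$ is asymptotically normal with variance*

$$\tau(1-\tau)(\partial_\tau\mathrm{CQTE}_\tau)^2+\mathbb E\chi(Z)^2 .$$

*It is efficient if $\chi$ is the efficient influence function in the model for $Z$.*

For comparison, put $H_t=\mathbb E\{Z_tZ_t^\top/Z_t^\top\dot\theta_t(\tau)\}$ and let $\omega$ be the sum of the last coordinates of the vectors $H_t^{-1}Z_t$. Separate quantile regressions estimate $\Delta(\tau)$ with influence function $\omega(\tau-1\{U\le\tau\})$ (Koenker, 2005, Chapter 4). Since $H_t\dot\theta_t(\tau)=\mathbb EZ_t$, we have $\mathbb E\omega=\dot\Delta(\tau)$. Their variance therefore exceeds the bound by $\tau(1-\tau)\operatorname{Var}(\omega)$. For $Y_t=U+\delta A_t$ with fair coin flips and no states, it equals $4m\tau(1-\tau)$, whereas the bound is zero.

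A zero bound leaves (Q2) open. Define

$$
h=\max_t\sup_{u\in\mathcal I}|\dot\gamma(t,u)|,\qquad q=\sum_{t=1}^m\min_{z\in\mathcal Z_t}z^\top\dot\theta_t(\tau).
$$

**Theorem 3.** *(i) Consider the relaxed model under Assumptions 1 and 2, with $n\ge CL$. The test $\varphi$ rejects with probability at least $1-1/n$ whenever*

$$\Delta(\tau)/m\ge C\big(\rho_n+h\sqrt{L/n}\big).$$

*(ii) Consider a sequence of VCDP models, with arbitrary horizons, that satisfy Assumption 1 with fixed constants. Suppose that for some $0<\kappa<1/2$,*

$$\sup_{|u-\tau|\le n^{-1/2}}\Delta(u)\le\kappa q\log n/n .$$

*Then every valid test has power at most $\alpha+o(1)$.*

Assumption 1 gives $q\asymp m$. Hence, for $2\le m\le n^c$ and effects with $h=O(\Delta(\tau)/m)$, the detection boundary for $\Delta(\tau)/m$ in the VCDP model has exact order $\log n/n$.

To state the constant, define a *weak-signal sequence* as a sequence of VCDP models in which $m$, the sets $\mathcal S_t$, the law of $Z$, $\beta_0$ and $\beta$ are fixed, and

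$$\gamma(t,u)=\delta_n\zeta(t,u),\qquad\sum_t\zeta(t,\tau)=1,\qquad\delta_n\downarrow0 .$$

Here $\zeta$ is fixed and twice continuously differentiable on $\mathcal I$. The direct effect is $\delta_n$, and $q$ converges to

$$q_0=\sum_{t=1}^m\min_{s\in\mathcal S_t}\{\dot\beta_0(t,\tau)+s^\top\dot\beta(t,\tau)\}.$$

**Theorem 4.** *The test $\varphi^*$ is valid for all $n\ge n_0(\tau,\alpha)$. Take a weak-signal sequence satisfying Assumptions 1 and 2 with fixed constants, and let $\delta_n=\kappa q_0\log n/n$.*

*(i) If $\kappa>1/2$, the power of $\varphi^*$ tends to one.*

*(ii) If $\kappa<1/2$, every valid test has power at most $\alpha+o(1)$.*

The boundary is the same for all designs satisfying Assumption 2. The constant has a simple explanation. The position of $\tau$ among the sample ranks is uncertain by about $\sqrt n$ places. The longest of $\sqrt n$ consecutive spacings is about $\log n/(2n)$, and a null model can hide a dip of the effect inside it.

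The last theorem completes the answer to (Q3).

**Theorem 5.** *Fix $m\ge2$.*

*(i) Suppose each day follows one of the two alternating paths with probability $1/2$, $\beta(t,u)$ does not depend on $u$, and Assumption 1 holds. Every regular estimator of $\Delta(\tau)$ in the VCDP model has asymptotic variance at least*

$$
\tau(1-\tau)\Big[\dot\Delta(\tau)^2+\Big(\sum_t(-1)^t\{2\dot\beta_0(t,\tau)+\dot\gamma(t,\tau)\}\Big)^2\Big].
$$

*Along a weak-signal sequence of such models with $\sum_t(-1)^t\dot\beta_0(t,\tau)\ne0$ and $\delta_n=o(n^{-1/2})$, every valid test has power at most $\alpha+o(1)$.*

*(ii) Let $Y_t=U_t+\delta_nA_t$ with $\delta_n>0$ and fair coin flips. Independently of $Z$, let the ranks be independent with probability $\pi_n\ge1/n$ and equal otherwise, so that $\eta\asymp\pi_n$. If $\delta_n=o(\sqrt{\pi_n/n})$, every test with level $\alpha$ in the relaxed model has power at most $\alpha+o(1)$.*

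By part (ii), the term $\sqrt{\eta L/n}$ in Theorem 3 is optimal for fixed $m$, up to a factor $\sqrt{\log n}$.

## 7 Discussion

The assumption that makes dynamic quantile effects additive also removes almost all of the noise from the estimation of a weak direct effect. Under alternation, adding some single-policy days is enough to guarantee this. The total effect generally remains a root-$n$ problem, because the state equation must still be estimated.

The results have limits. The states must be bounded, although the outcomes need no moments. The sharp constant is proved only for fixed $m$, and $\varphi^*$ is a theoretical device. The test $\varphi$ is conservative, and we have not studied its power in samples as small as two weeks. For long horizons, averaging over time also improves the separate regressions, so the practical gain may be smaller than the fixed-$m$ comparison suggests. Finally, the null models in Theorem 3(ii) have steep quantile functions near $\tau$. A test required to hold its level only under known smoothness bounds could have a smaller boundary.

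## Appendix A. Regularity assumptions

Fix $K\ge1$ and $\mathcal I=[\tau-\varepsilon,\tau+\varepsilon]\subset(0,1)$.

**Assumption 1.** For every $t$, the smallest eigenvalue of $\mathbb EZ_tZ_t^\top$ is at least $1/K$, and $\theta_t$ is twice continuously differentiable on $\mathcal I$. For all $z\in\mathcal Z_t$ and $u\in\mathcal I$,

$$\|z\|\le K,\qquad\|\dot\theta_t(u)\|\le K,\qquad\|\ddot\theta_t(u)\|\le K,\qquad z^\top\dot\theta_t(u)\ge1/K .$$

**Assumption 2.** Let $g_t(z;v)=z^\top v/z^\top\dot\theta_t(\tau)$. For all $t<m$ and $v,w\in\mathbb R^p$,

$$
\mathbb E\{g_t(Z_t;v)-g_{t+1}(Z_{t+1};w)\}^2+\{\mathbb Eg_t(Z_t;v)\}^2\ge(\|v\|^2+\|w\|^2)/K .
$$

Assumption 1 does not restrict the tails of the outcome, and it requires no smoothness in $t$. In Assumption 2, $g_t(z;v)$ is the first-order change in quantile level at $z$ when the coefficients move by $v$.

## Appendix B. Proofs of the theorems

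We write $\mathbb P_n$ for the average over days. The constant $C$ may change from line to line.

Let $\mathcal B_t$ be the ball of radius $\varepsilon/K^2$ around $\theta_t(\tau)$. For $z\in\mathcal Z_t$ and $b_t\in\mathcal B_t$, Assumption 1 gives a unique $F_t(z,b_t)\in\mathcal I$ with $z^\top\theta_t(F_t(z,b_t))=z^\top b_t$. Then

$$
I_{i,t}(b)=1\{U_{i,t}\le F_t(Z_{i,t},b_t)\},\qquad
\nabla_{b_t}F_t(z,b_t)=\frac{z}{z^\top\dot\theta_t(F_t(z,b_t))}.\tag{5}
$$

This gradient is bounded by $K^2$ and is $C$-Lipschitz in $b_t$. Also, $F_t(z,\theta_t(u))=u$. Lemma 1, at the end of this appendix, supplies the concentration bounds.

**Proof of Proposition 1.** We work in the relaxed model. Theorem 3.5 of Pinelis (1994) implies that independent centered vectors $X_i$ in a Hilbert space, with $\|X_i\|\le c_i$, satisfy

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|^2>\lambda\sum_ic_i^2\Big)\le2e^{-\lambda/2}.$$

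Take $b=\theta(\tau)$. Given the $Z_i$, each $I_{i,t}(b)$ has mean $\tau$, so the inequality applies to (2).

Given $Z_i$, the variable $\xi_{i,t}(b)\in\{-1,0,1\}$ has mean zero and is therefore symmetric. After conditioning also on the $|\xi_{i,t}(b)|$, the inequality applies to (3). The total failure probability is at most $4me^{-\lambda_\alpha/2}=\alpha$. ∎

**Proof of Proposition 2.** All derivatives are taken at $\tau$. The left side of Assumption 2 is a nonnegative quadratic form, so we must decide when it is definite. Suppose it vanishes at $(v,w)$.

Let $(a,a')$ be a possible value of $(A_t,A_{t+1})$, and put $z=(1,s^\top,a)^\top$ and $z'=(1,s'^\top,a')^\top$. Given the treatment path, $(S_t,S_{t+1})$ has a density. The polynomial identity

$$(z^\top v)(z'^\top\dot\theta_{t+1})=(z'^\top w)(z^\top\dot\theta_t)$$

thus holds on a set of $(s,s')$ of positive measure, and hence everywhere. So there is a number $c(a,a')$ with

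$$z^\top v=c(a,a')\,z^\top\dot\theta_t,\qquad z'^\top w=c(a,a')\,z'^\top\dot\theta_{t+1}\qquad\text{for all }s,s'.$$

Two pairs that share a coordinate have the same $c$, so $c$ is constant if three pairs occur. If one of the two slope derivatives is nonzero, comparing the coefficients of $s$ or $s'$ again shows that $c$ is constant. Each action takes both values, so $(v,w)=c(\dot\theta_t,\dot\theta_{t+1})$. Finally, $c=\mathbb Eg_t(Z_t;v)=0$.

In the remaining case, $A_{t+1}$ equals $A_t$ or $1-A_t$, and both denominators depend only on the action. We can then choose $v,w$ with $g_t(Z_t;v)=g_{t+1}(Z_{t+1};w)=A_t-\mathbb EA_t$. The form vanishes at this nonzero pair. ∎

**Proof of Theorem 1.** We argue on the event of Lemma 1 and fix $b\in\mathcal C(c_0L)$. The proof localizes $b$, inverts the population moments, bounds the distance to the curve, and identifies the position on it.

*Step 1.* For a unit vector $v$, the function

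$$r\mapsto\mathbb P_n\big[Z_t^\top v\,\big(1\{Y_t\le Z_t^\top(\theta_t(\tau)+rv)\}-\tau\big)\big]$$

is nondecreasing. For $0\le r\le\varepsilon/K^2$, its expectation is at least $r\,\mathbb E(Z_t^\top v)^2/K^2\ge r/K^3$ by (5). By Lemma 1, the function is within $C\sqrt{L/n}$ of its expectation on this range.

At the $r$ and $v$ for which $\theta_t(\tau)+rv=b_t$, condition (2) bounds the function by $K\sqrt{c_0L/n}$. Monotonicity and $n\ge CL$ now give

$$\|b_t-\theta_t(\tau)\|\le C\sqrt{L/n}.\tag{6}$$

*Step 2.* Fix $t<m$. On $\mathcal B_t\times\mathcal B_{t+1}$ define $G=(\mu,\ell)$ by

$$
\mu=\mathbb E\big[W_t\{F_t(Z_t,b_t)-F_{t+1}(Z_{t+1},b_{t+1})\}\big]=\mathbb E[W_t\xi_t(b)],\qquad\ell=\mathbb EF_t(Z_t,b_t).
$$

Then $G(\theta_t(u),\theta_{t+1}(u))=(0,u)$. At $u=\tau$, the derivative of $G$ in the direction $(v,w)$ is

$$\big(\mathbb E[W_t(g-g')],\ \mathbb Eg\big),\qquad g=g_t(Z_t;v),\quad g'=g_{t+1}(Z_{t+1};w).$$

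Put $Q=v\dot\theta_{t+1}(\tau)^\top-\dot\theta_t(\tau)w^\top$. The Frobenius inner product satisfies

$$\langle Q,W_t\rangle=\{Z_t^\top\dot\theta_t(\tau)\}\{Z_{t+1}^\top\dot\theta_{t+1}(\tau)\}(g-g').$$

Consequently,

$$\big\langle Q,\mathbb E[W_t(g-g')]\big\rangle\ge K^{-2}\,\mathbb E(g-g')^2 .$$

Both $\|Q\|$ and $|\mathbb Eg|$ are at most $C\|(v,w)\|$. Assumption 2 and the Cauchy–Schwarz inequality therefore show that the derivative has norm at least $\|(v,w)\|/C$.

The derivative of $G$ is $C$-Lipschitz. Hence $\|x-x'\|\le C\|G(x)-G(x')\|$ for all $x,x'$ in a ball of radius $1/C$ around $(\theta_t(\tau),\theta_{t+1}(\tau))$.

Take $u=\ell(b_t)$. By (6), $|u-\tau|\le C\sqrt{L/n}$. Both $(b_t,b_{t+1})$ and $(\theta_t(u),\theta_{t+1}(u))$ then lie in this ball, and

$$r:=\|(b_t,b_{t+1})-(\theta_t(u),\theta_{t+1}(u))\|\le C\,\|\mathbb E[W_t\xi_t(b)]\|.\tag{7}$$

*Step 3.* By (5), $\mathbb E|\xi_t(b)|\le\eta+2K^2r$. Lemma 1 gives $\mathbb P_n|\xi_t(b)|\le C(\eta+r+L/n)$. Combining this with (3), Lemma 1 for $W_t\xi_t(b)$, and (7), we obtain

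$$r\le C\big\{\sqrt{(\eta+r)L/n}+L/n\big\}.$$

Therefore $r\le C\rho_n$. Every interval belongs to an adjacent pair. So for each $t\le m$ there is $u_t$ with $|u_t-\tau|\le C\sqrt{L/n}$ and $\|b_t-\theta_t(u_t)\|\le C\rho_n$.

*Step 4.* By (5), $|F_t(z,b_t)-u_t|\le C\rho_n$ on $\mathcal Z_t$. Thus

$$\#\{i:U_{i,t}\le u_t-C\rho_n\}\le N_t(b)\le\#\{i:U_{i,t}\le u_t+C\rho_n\}.$$

By Lemma 1, every subinterval of $[0,1]$ of length $CL/n$ contains one of the $U_{i,t}$. Hence $N_t(b)\ge1$ and $|\widehat U_t-u_t|\le C\rho_n$. Both assertions follow. ∎

**Proof of Theorem 2.** *(i)* Work on the event of Lemma 1 and put $U^*=U_{(\lceil n\tau\rceil)}$. The lemma gives $|U^*-\tau|\le C\sqrt{L/n}$. It then shows that $\theta(U^*)$ satisfies (2) with $\lambda=CL$, because $\sum_i\|Z_{i,t}\|^2\ge n$. By minimality, $\widehat\theta\in\mathcal C(CL)$. Theorem 1 with $\eta=0$ proves the first claim.

Theorem 1 and Taylor's formula also show that each $b$ used in the interval satisfies

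$$\Delta[b]=\Delta(\tau)+\dot\Delta(\tau)\{U_{(N(b))}-\tau\}+O(mL/n).$$

For deterministic $j$ with $j/n=\tau+O(n^{-1/2})$, the Bahadur representation (Ghosh, 1971) is

$$U_{(j)}=j/n+\mathbb P_n(\tau-1\{U\le\tau\})+o_P(n^{-1/2}).\tag{8}$$

Applying it to the two binomial quantiles gives the length bound.

*(ii)* By (i) and (8), $\widehat\theta$ is asymptotically linear with influence function $\dot\theta(\tau)(\tau-1\{U\le\tau\})$. This gives the limit law.

Let $\psi$ be smooth on $[0,1]$ with integral zero, and put $\Psi(u)=\int_0^u\psi$. For small $\vartheta$, give $U$ the density $1+\vartheta\psi$. The data then follow the VCDP model with coefficients $\theta\circ(\mathrm{id}+\vartheta\Psi)^{-1}$. Since $U$ is a function of the data, this path has score $\psi(U)$. The target has derivative

$$-\dot\theta(\tau)\Psi(\tau)=\mathbb E\big[\dot\theta(\tau)(\tau-1\{U\le\tau\})\psi(U)\big].$$

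The influence function is therefore a gradient. It lies in the closure of this linear space of scores, since those are dense among the centered, square integrable functions of $U$. By the convolution theorem, its covariance is a lower bound for every regular estimator (van der Vaart, 1998, Theorem 25.20).

*(iii)* By (ii) and (4), the influence function is

$$\partial_\tau\mathrm{CQTE}_\tau\,(\tau-1\{U\le\tau\})+\chi(Z).$$

The two terms are independent. Combine the paths in (ii) with paths in the model for $Z$, so that the scores add. If $\chi$ is efficient, the displayed function is a gradient in the closed span of these scores. The convolution theorem applies as before. ∎

**Proof of Theorem 3.** *(i)* On the event of Theorem 1, every $b\in\mathcal C(\lambda_\alpha)$ has

$$|\Delta[b]-\Delta(\tau)|\le Cm\big(\rho_n+h\sqrt{L/n}\big).$$

Enlarging $C$ proves the claim.

*(ii)* Choose $\kappa<\kappa'<1/2$ and put

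$$w=\kappa'\log n/n,\qquad M=\lfloor\sqrt n/\log^2n\rfloor,\qquad u_j=\tau+jw .$$

Then $u_{M+1}-\tau=o(n^{-1/2})$. For each $1\le j\le M$ we build a null model that skips the ranks in $(u_j,u_{j+1})$.

Let $q_t\ge1/K$ be the $t$th summand of $q$. For large $n$, Assumption 1 gives $z^\top\dot\theta_t(u)\ge(\kappa/\kappa')q_t$ for all $t$, all $z\in\mathcal Z_t$ and all $|u-\tau|\le n^{-1/2}$. Define

$$b^j_t=\theta_t(u_j)+(\kappa/\kappa')\,q_tw\,(1,0,\dots,0,-1)^\top .$$

For $z\in\mathcal Z_t$ we have $z^\top\theta_t(u_j)\le z^\top b_t^j\le z^\top\theta_t(u_{j+1})$. Moreover,

$$\Delta[b^j]=\Delta(u_j)-\kappa q\log n/n\le0 .$$

Let $T_j$ map $(0,\tau)$ onto $(0,u_j)$ and $(\tau,1)$ onto $(u_{j+1},1)$, increasingly and affinely. Set $\theta^j(u)=\theta(T_j(u))$ for $|u-\tau|\ge n^{-2}$ and $\theta^j(\tau)=b^j$, and interpolate linearly in between. Keep the state equation and the design. The preceding inequalities show that this is a VCDP model satisfying $H_0$.

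The variable $T_j(U)$ has density

$$f_j=\frac{\tau}{u_j}1_{(0,u_j)}+\frac{1-\tau}{1-u_{j+1}}1_{(u_{j+1},1)} .$$

Up to total variation $2/n$, the sample under the $j$th null is thus a sample from the original coefficients with ranks drawn from $f_j$. Direct integration gives, uniformly in $j$ and in $l>j$,

$$
\int f_j^2=\frac{\tau^2}{u_j}+\frac{(1-\tau)^2}{1-u_{j+1}}=1+w+o(1/n),
$$

$$
\int f_jf_l=1+\frac{(\tau-u_l)(\tau-u_{j+1})}{u_l(1-u_{j+1})}=1+o(1/n).
$$

The chi-square divergence of the mixture $M^{-1}\sum_jf_j^{\otimes n}$ from the uniform law is therefore

$$M^{-2}\sum_{j,l}\Big(\int f_jf_l\Big)^n-1\le M^{-1}n^{\kappa'}\{1+o(1)\}+o(1)\to0 .$$

A valid test rejects with probability at most $\alpha$ under each null, and hence under their mixture. Its power is at most $\alpha+o(1)$. ∎

**Proof of Theorem 4.** Part (ii) follows from Theorem 3(ii). It remains to prove validity and part (i).

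*Step 1: validity.* Under $H_0$, let $N=\#\{i:U_i\le\tau\}$. For $n\ge n_0(\tau,\alpha)$, the event $k\nu<N\le n-k\nu$ fails with probability at most $\alpha/4$. On this event take $b^0=\theta(\tau)$ and $b^l=\theta(U_{(N+l\nu)})$ for $l\ne0$.

These points are concordant and ordered, and every layer has $\nu$ days. Property 1 fails with probability at most $\alpha/4$. Given $N$ and the $Z_i$, each layer is a uniformly random set of $\nu$ days. It misses a given set of at least $n/k$ days with probability at most $(1-1/k)^\nu\le\alpha/(4k^2)$. There are $2k$ layers and $k$ balls, so the total error is at most $\alpha$.

*Step 2: a good event.* Let $\kappa>1/2$, fix $a\in(1/2,\kappa)$, and write $x_n=\log n/n$. Let $\mathcal E_n$ be the intersection of the following three events.

- The event of Lemma 1.
- Every ball of positive probability among $B_1,\dots,B_{r_n}$ contains at least $n/k$ of the $Z_i$. Here $r_n\le k$ tends to infinity slowly enough that this has probability tending to one.
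- Every interval of length $ax_n$ within distance $n^{-1/2}\log n$ of $\tau$ contains more than $2k\nu$ ranks.

For the third event, it suffices to check $O(\sqrt n\log n)$ intervals of length $ax_n-1/n$ whose left endpoints lie on a grid of mesh $1/n$. Each count is binomial with mean $\bar y=a\log n-1$. With $y=2k\nu=o(\log n)$, Chernoff's inequality bounds the probability of a count at most $y$ by

$$e^{-\bar y}(e\bar y/y)^y=n^{-a+o(1)}.$$

Since $a>1/2$, we get $\mathbb P(\mathcal E_n)\to1$.

We claim that $\varphi^*$ rejects on $\mathcal E_n$ for all large $n$. Suppose instead that, for infinitely many $n$, some sample in $\mathcal E_n$ admits a chain $b^{-k},\dots,b^k$. The rest of the argument is deterministic.

*Step 3: a limiting chain.* Write $\theta^{(n)}$ for the coefficients of the $n$th model. In Steps 3–5, $\dot\theta_t$ and $g_t$ refer to the limit $\gamma=0$ at level $\tau$. Assumption 2 passes to this limit.

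The signs of $b^l$ and $b^0$ differ on at most $k\nu$ days, so every $b^l$ lies in $\mathcal C(CL)$. Put $u=U_{(N(b^0))}$. Lemma 1 gives $|U_{(N(b^l))}-u|\le Cx_n$. Theorem 1 then yields $|u-\tau|\le C\sqrt{x_n}$ and

$$b^l=\theta^{(n)}(u)+x_nv_n^l,\qquad\|v_n^l\|\le C',$$

with $C'$ independent of $n$ and $l$. Pass to a diagonal subsequence on which $v_n^l\to v^l$ for every integer $l$. By (5), for each fixed $l$ and uniformly in $z\in\mathcal Z_t$,

$$F_t(z,b_t^l)=u+x_n\{g_t(z;v_t^l)+o(1)\}.\tag{9}$$

By property 2, $z^\top v_t^l$ is nondecreasing in $l$ for each $z\in\mathcal Z_t$. It is bounded, and $\mathcal Z_t$ spans $\mathbb R^p$. So $v^l$ has limits $v^\pm$ as $l\to\pm\infty$.

*Step 4: the ends of the chain are tangent to the curve.* A day in the $l$th layer satisfies

$$F_t(Z_{i,t},b_t^{l-1})<U_i\le F_{t'}(Z_{i,t'},b_{t'}^{l})\qquad\text{for all }t,t'.$$

For large $n$, this layer meets any given ball $B_j$ of positive probability. Shrink such balls to a point $z=(z_1,\dots,z_m)$ of the support of $Z$. Then (9) and continuity give

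$$g_t(z_t;v_t^{l-1})\le g_{t'}(z_{t'};v_{t'}^{l}).$$

Let $l\to\pm\infty$ and interchange $t$ and $t'$. It follows that $g_t(Z_t;v_t^\pm)$ almost surely does not depend on $t$. Let $c^\pm$ be its mean. Assumption 2, applied to the vectors $v_t^\pm-c^\pm\dot\theta_t$, shows that $v_t^\pm=c^\pm\dot\theta_t$ for all $t$. In particular,

$$c^-\le g_t(z;v_t^0)\le c^+\qquad\text{for all }z\in\mathcal Z_t .$$

*Step 5: the contradiction.* Let $s$ attain the $t$th minimum $q_{0,t}$ in the definition of $q_0$. Both $z=(1,s^\top,0)^\top$ and $z'=(1,s^\top,1)^\top$ have inner product $q_{0,t}$ with $\dot\theta_t$. The last coordinate of $v_t^0$ is therefore

$$q_{0,t}\{g_t(z';v_t^0)-g_t(z;v_t^0)\}\ge-q_{0,t}(c^+-c^-).$$

Summing over $t$ gives $\Delta[v^0]\ge-q_0(c^+-c^-)$. On the other hand, $\Delta[b^0]\le0$ and $\Delta[\theta^{(n)}(u)]=\kappa q_0x_n\{1+o(1)\}$, so $\Delta[v^0]\le-\kappa q_0$. Hence $c^+-c^-\ge\kappa$.

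Put $\epsilon=(\kappa-a)/5$. Fix $l$ so large that $g_1(z;v_1^l)\ge c^+-\epsilon$ and $g_1(z;v_1^{-l})\le c^-+\epsilon$ on $\mathcal Z_1$. By (9), for large $n$, each day with rank in

$$\big(u+(c^-+2\epsilon)x_n,\ u+(c^+-2\epsilon)x_n\big]$$

is below $b^l$ and not below $b^{-l}$. There are at most $2l\nu\le2k\nu$ such days. But this interval is longer than $ax_n$ and lies within $n^{-1/2}\log n$ of $\tau$. This contradicts $\mathcal E_n$. ∎

**Proof of Theorem 5.** *(i)* Label the two paths $a^0,a^1$ so that $a_t^1-a_t^0=(-1)^t$, and let $X\in\{0,1\}$ indicate the path used. For $x=0,1$ put

$$\sigma_t^x(u)=\beta_0(t,u)+a_t^x\gamma(t,u),\qquad R_x=\sum_t(-1)^t\sigma_t^x .$$

Then $\Delta=R_1-R_0$.

Because $\beta$ does not depend on the rank, any two families of continuous, strictly increasing functions $\sigma_t^0,\sigma_t^1$ define a VCDP model. We may therefore tilt the rank density by $1+\vartheta\psi_x$ separately on the two paths. As in the proof of Theorem 2, the score is $\psi_X(U)$. The target has derivative $-\dot R_1(\tau)\Psi_1(\tau)+\dot R_0(\tau)\Psi_0(\tau)$. The gradient in the closure of these scores is

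$$2(\tau-1\{U\le\tau\})\{X\dot R_1(\tau)-(1-X)\dot R_0(\tau)\}.$$

Its variance is

$$2\tau(1-\tau)(\dot R_1^2+\dot R_0^2)=\tau(1-\tau)\{(\dot R_1-\dot R_0)^2+(\dot R_1+\dot R_0)^2\},$$

with derivatives taken at $\tau$. The convolution theorem gives the stated bound.

For the testing claim, take $\psi_0=0$ and $\Psi_1(\tau)\ne0$. Here $\dot R_1(\tau)$ has a nonzero limit, so some $\vartheta_n=O(\delta_n)$ makes the tilted effect negative. The chi-square divergence per day is $O(\delta_n^2)=o(1/n)$. The total variation distance between the two samples thus tends to zero.

*(ii)* Choose $\psi$ as above with $\Psi(\tau)>0$. On days with independent ranks and $A_1=1$, give $U_1$ the density $1+\vartheta_n\psi$, where

$$\vartheta_n=\frac{2m\delta_n}{\pi_n\Psi(\tau)}=o\{(n\pi_n)^{-1/2}\}.$$

The conditional law of $Y_1$ given $Z$ still depends only on the binary variable $A_1$, so the result is a relaxed model. The conditional $\tau$-quantile of $Y_1$ at $A_1=1$ falls by

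$$\pi_n\vartheta_n\Psi(\tau)\{1+o(1)\}=2m\delta_n\{1+o(1)\}.$$

All other conditional quantiles are unchanged, so $H_0$ holds for large $n$. Even if the type of each day is revealed, the chi-square divergence per day is at most $\pi_n\vartheta_n^2\int\psi^2=o(1/n)$. The conclusion follows as in (i). ∎

**Lemma 1.** *Consider the relaxed model under Assumption 1. With probability at least $1-1/n$,*

$$\|\mathbb P_nf-\mathbb Ef\|\le C\Big\{\sqrt{\mathbb P(f\ne0)\,L/n}+L/n\Big\}$$

*simultaneously for all the functions*

$$Z_t,\qquad Z_tI_t(b),\qquad W_t\xi_t(b),\qquad|\xi_t(b)|,\qquad1\{U_t\in J\}.$$

*Here $t$ is arbitrary, $b$ ranges over $\prod_t\mathcal B_t$, and $J$ ranges over the subintervals of $[0,1]$. In particular, each $J$ contains at least $n|J|/2-CL$ of the ranks $U_{1,t},\dots,U_{n,t}$.*

**Proof of Lemma 1.** All these functions are bounded by $K^2$. For a fixed $f$ and any prescribed $c>0$, Bernstein's inequality in each coordinate gives the bound with failure probability at most $2p^2(nm)^{-c}$, provided $C$ is large enough.

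Apply this with $b_t$ and $b_{t+1}$ in $1/n$-nets of their balls, and with the endpoints of $J$ on a grid of mesh $1/n$. Apply it also to the indicators of the bands

$$\{|U_t-F_t(Z_t,b_t)|\le K^2/n\}\qquad\text{and}\qquad\{|U_t-j/n|\le1/n\},$$

for $b_t$ in the net and $0\le j\le n$. There are at most $m(Cn)^{2p}$ functions in all. For large $c$, a union bound leaves failure probability at most $1/n$.

By (5), moving the parameters of any $f$ to the nearest net point changes $f$ only on the union of at most two bands. That union has probability at most $C/n$ and, on the event just obtained, contains at most $CL$ days. This extends the bound to all parameters. The last assertion follows from $C\sqrt{|J|L/n}\le|J|/2+C^2L/(2n)$. ∎
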